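# An Elementary Proof of Asymptotic Normality of the Spectral Risk Measure Estimator for Left Truncated and Right Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductibles and policy limits leave an insurer with left truncated and right censored losses. For such data Biswas and Sen (2024) estimate a spectral risk measure by plugging in the product limit estimator. They derive asymptotic normality from a strong representation of that estimator and a Bahadur representation of its quantiles. We give a short, self-contained proof that uses neither. It rests on one variance identity, one binomial inequality and the central limit theorem for i.i.d. real variables. The original statement needs two repairs: its variance formula is incorrect, and no admissible spectrum satisfies its range condition at all the levels it weights. We prove the repaired theorem under weaker truncation and smoothness assumptions. It covers weights that obey the range condition and, under a tail condition, admissible spectra, bounded or not.

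## 1 Introduction

An insurer prices a risk from the claims on its books, and the terms of the policy make those claims an incomplete record of the losses. This happens in two ways.

**Left truncation:** a loss below the deductible never enters the record.

**Right censoring:** a loss above the policy limit enters the record as the limit.

A premium based on left truncated and right censored (LTRC) data must correct for both effects, and its sampling error must be known. We consider premiums given by the spectral risk measures (SRMs) of Acerbi (2002).

**Definition 1.** For a loss with distribution function $F$ and a weight function $\phi$ (see Appendix A) with $\int_0^1\phi|F^{-1}|\,du<\infty$, put
$$M_\phi=\int_0^1\phi(u)F^{-1}(u)\,du .$$
When $\phi$ is an admissible risk spectrum, $M_\phi$ is called an SRM.

Tsai et al. (1987) studied the product limit (PL) estimator of $F$ for LTRC data. Biswas and Sen (2024) substituted it into $M_\phi$, and their main theorem states that the result is asymptotically normal. Their argument combines the almost sure representation of Zhou (1996) with the quantile representation of Gürler et al. (1993). Both are substantial uniform approximation theorems, and both stop short of the upper endpoint of the data.

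For linear functionals, Stute (1995) and Akritas (2000) proved central limit theorems under censoring. Stute and Wang (2008) did so under truncation, using $V$-statistics and their projections. For complete data the estimator is an $L$-statistic. Stigler (1974) treated these by projection, and Kaji (2019) by weak convergence of processes and the functional delta method.

Our objective is a proof that needs no quantile representation, uniform approximation, $U$-statistics, martingale theory or weak convergence in a function space. We write the estimation error as an integral over loss levels, linearize the integrand at one level at a time, and apply dominated convergence.

The ingredients have precedents. Writing an $L$-functional as an integral over loss levels is standard (Boos 1979). Mansurov et al. (2026) combine this with pointwise second moments for a particular statistic of an ordinary empirical distribution. Passing from pointwise limits to integrals through a moment bound is the method of Cremers and Kadelka (1986). Comparing the PL product with an exponential goes back to Breslow and Crowley (1974), and we take the device of adding one to the risk set from Stute and Wang (2008). The observation made here is that, after this shift, the classical bound on $E(R+1)^{-1}$ for a binomial variable $R$ (Chao and Strawderman 1972) controls every error term, in both tails and even when risk sets are empty.

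Section 2 recalls the model and the estimator. Section 3 explains the two repairs and states the theorem. Section 4 gives examples and section 5 concludes. The complete proof is in the appendices.

## 2 The estimator

Let the loss $X$, the truncation variable $T$ and the censoring variable $S$ be independent, with continuous distribution functions $F$, $G$ and $L$. Put $Y=X\wedge S$ and $\delta=I(X\le S)$, and let $W$ be the distribution function of $Y$. We write $\bar F=1-F$ and denote the endpoints of the support of $F$ by $a_F$ and $b_F$, and likewise for the other distributions. Thus $\bar W=\bar F\bar L$.

Assume $\alpha=P(T\le Y)>0$. The observations $(Y_i,T_i,\delta_i)$, $1\le i\le n$, are i.i.d. with the law of $(Y,T,\delta)$ given $T\le Y$. The size of the risk set at $y$,
$$R(y)=\sum_{i=1}^n I(T_i\le y\le Y_i),$$
is binomial with parameters $n$ and $C(y)=\alpha^{-1}G(y)\bar W(y)$. With $Y_{(n)}=\max_iY_i$, the PL estimator and the estimator of Biswas and Sen (2024) are given by
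$$1-\widehat F(x)=I(x<Y_{(n)})\prod_{Y_i\le x}\Big(1-\frac1{R(Y_i)}\Big)^{\delta_i},\qquad \widehat M_{Prod}=\int_0^1\phi(u)\widehat F^{-1}(u)\,du. \tag{1}$$

Let $\Lambda=-\log\bar F$ and $W^*(y)=P(Y_i\le y,\delta_i=1)$, so that $dW^*=C\,d\Lambda$. Under the assumptions below, $C>0$ holds $\Lambda$-almost everywhere on $(-\infty,b_W)$. For $x<b_W$ define
$$A(x)=\int_{a_W}^x\frac{dW^*}{C^2}=\int_{-\infty}^x\frac{d\Lambda}{C},\qquad 
\zeta_i(x)=\frac{I(Y_i\le x,\delta_i=1)}{C(Y_i)}-\int_{-\infty}^x\frac{I(T_i\le y\le Y_i)}{C(y)}\,d\Lambda(y).$$

## 3 Distribution of the estimator

### 3.1 The original statement

Theorem 1 of Biswas and Sen (2024) has the following hypotheses.

*Assumption 1:* $a_G\le a_W$ and $b_G\le b_W$.

*Assumption 2:* $\int_{a_W}^\infty dF/G^2<\infty$.

It also imposes the range condition
$$a_W\le F^{-1}(t)\le b<b_W, \tag{2}$$
and it presupposes a positive density $f$. It asserts that $\sqrt n(\widehat M_{Prod}-M_\phi)$ has a centred normal limit with variance
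$$\int_0^1\!\!\int_0^1\frac{(1-u)(1-v)}{f(F^{-1}(u))f(F^{-1}(v))}\Big[A(F^{-1}(u))A(F^{-1}(v))-uv\Big]\phi(u)\phi(v)\,du\,dv. \tag{3}$$

Two repairs are needed. First, the bracket in (3) must be replaced by $A(F^{-1}(u\wedge v))$. As printed, (3) is wrong even for a sample mean (Example 1).

Second, the range of $t$ in (2) is not specified. An admissible spectrum is positive near $1$, and $F^{-1}(t)\to b_F\ge b_W$ as $t\to1$. Hence no single $b$ serves all the levels that receive weight. There are two ways to give the condition content:

- Keep $b$ fixed and allow weights that vanish near $1$, such as an admissible spectrum cut off and renormalized.
- Keep $\phi$ admissible and let $b$ depend on $t$, which amounts to $b_W=b_F$. The conclusion is then false without a tail condition (Example 2).

These are cases (a) and (b) of the theorem below.

### 3.2 Asymptotic normality

Put $g(u)=\int_0^u\phi(s)\,ds$ and $w(x)=\phi(F(x))\bar F(x)$. We use only the following assumptions.

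*Assumption 3:* $\int dF/G<\infty$.

*Assumption 4:* $g$ has derivative $\phi(F(x))$ at $F(x)$, for Lebesgue-almost every $x\in(a_F,b_F)$.

*Assumption 5:* If $a_F=-\infty$, then $\sqrt A$ is integrable at $-\infty$ or $\phi$ vanishes near $0$.

**Theorem 1.** *Suppose that Assumptions 3–5 hold, together with one of the following.*

*(a) The weight $\phi$ is bounded and vanishes on $(\beta,1]$, where $\beta<F(b)$ for some $b<b_W$.*

*(b) The weight $\phi$ is an admissible risk spectrum, $b_W=b_F$, and for some $x_*<b_F$,*
$$\int_{x_*}^{b_F}\frac{1-g(F(x))}{\sqrt{\bar W(x)}}\,dx<\infty. \tag{4}$$

*Then, with $\eta_i=-\int_{a_F}^{b_W}w(x)\zeta_i(x)\,dx$,*
$$\sqrt n(\widehat M_{Prod}-M_\phi)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i+o_P(1)\xrightarrow{d}N(0,\sigma^2),$$
*where*
$$\sigma^2=\int_{a_F}^{b_W}\!\!\int_{a_F}^{b_W}w(x)w(y)A(x\wedge y)\,dx\,dy<\infty. \tag{5}$$

The proof is given in Appendix C.

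**Remark 1.** Assumption 3 is the condition of Woodroofe (1985). It follows from Assumption 2, because $G\le1$ and $a_W\le a_F$. Assumption 1 is not needed separately. Assumption 5 is a moment condition for variables unbounded below, and is void for nonnegative losses.

**Remark 2.** If $\phi$ is continuous on $(0,1)$, Assumption 4 holds without any density. It holds for every $\phi$ if $F$ has a density $f$ that is positive at those $x\in(a_F,b_F)$ for which $F(x)$ lies in the support of $\phi$. Indeed, $g'=\phi$ off a null subset $\mathcal N$ of that support, and $\int I(F(x)\in\mathcal N)f(x)\,dx=0$ because $F(X)$ is uniform. In this situation the substitution $u=F(x)$ turns (5) into the corrected form of (3),
$$\sigma^2=\int_0^1\!\!\int_0^1\frac{(1-u)(1-v)}{f(F^{-1}(u))f(F^{-1}(v))}\Big[\int_{a_W}^{F^{-1}(u\wedge v)}\frac{dW^*}{C^2}\Big]\phi(u)\phi(v)\,du\,dv .$$
Also, if (2) holds for $t\le\beta$ and $f>0$ near $F^{-1}(\beta)$, then a slight increase of $b$ gives $\beta<F(b)$, as case (a) requires.

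## 4 Examples

In the first two examples $X$ lies in $[0,1]$, $T$ is uniform on $[-2,-1]$ and $S$ is uniform on $[2,3]$. Assumptions 1 and 2 hold, and $\widehat F$ is the empirical distribution function.

**Example 1 (the variance).** Let $X$ be uniform. Then $A(x)=x/(1-x)$, and (3) equals
$$\Big(\int_0^1u\phi(u)\,du\Big)^2-\Big(\int_0^1u(1-u)\phi(u)\,du\Big)^2.$$
For $\phi\equiv1$ this is $2/9$. But $\widehat M_{Prod}$ is then the sample mean, so the true value is $1/12$, which is what (5) gives. For $\phi=2I_{[0,1/2]}$, which obeys (2), formula (3) gives $5/144$ and (5) gives $5/48$.

**Example 2 (the tail condition cannot be dropped).** Let $\bar F(x)=(1-x)^8$ and $\phi(u)=\frac14(1-u)^{-3/4}$. The spectrum is admissible, $f>0$ on $(0,1)$, and $F^{-1}(t)<b_W$ for every $t<1$.

The estimator is a linear combination of order statistics in which $X_{(n)}$ has coefficient $n^{-1/4}$. Given the other order statistics, $X_{(n)}$ has density at most $8/(1-X_{(n-1)})$. So $\sqrt n\,\widehat M_{Prod}$ has conditional density at most $8n^{-1/4}/(1-X_{(n-1)})$. This bound tends to $0$ in probability, since $P(1-X_{(n-1)}\le n^{-1/7})\le n\cdot n^{-8/7}$. Hence $\sqrt n|\widehat M_{Prod}-M_\phi|\to\infty$ in probability.

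**Example 3 (bounded spectra).** For a bounded admissible spectrum, such as the exponential spectrum or that of expected shortfall, (4) says that $(\bar F/\bar L)^{1/2}$ is integrable at $b_F$. If $X$ and $S$ are shifted exponential, this holds exactly when $S$ has the larger scale. If they are Pareto, it holds exactly when the shape of $X$ exceeds that of $S$ by more than $2$. Without censoring it is the upper half of the usual condition $\int\sqrt{F\bar F}\,dx<\infty$ for $L$-statistics (Stigler 1974; Kaji 2019).

## 5 Concluding remarks

Asymptotic normality of $\widehat M_{Prod}$ follows from first and second moments computed at a single loss level. Under the range condition of Biswas and Sen (2024), Lemmas 2 and 3 below suffice. Admissible spectra, which weight the whole upper tail, need one further union bound (Lemma 4). The variance (5) involves no density. We do not claim that (4) is the weakest possible tail condition, and we have not treated the Edgeworth expansion or the bootstrap result of that paper.

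## Appendix A Some definitions

**Definition 2.** A *weight function* is a Borel function $\phi\ge0$ on $[0,1]$ with integral $1$. It is an *admissible risk spectrum* if it is also nondecreasing.

We write $\int^x$ for an integral over $(-\infty,x]$. Put
$$I_i(y)=I(T_i\le y\le Y_i),\qquad N_i(y)=I(Y_i\le y,\delta_i=1),\qquad d\mu_i=dN_i-I_i\,d\Lambda ,$$
and let $N=\sum_iN_i$ and $\mu=\sum_i\mu_i$. Thus $d\mu=dN-R\,d\Lambda$. For $x<b_W$ put
$$Z_n(x)=\frac{1-\widehat F(x)}{\bar F(x)},\qquad \xi_n(x)=\frac1n\sum_{i=1}^n\zeta_i(x)=\int^x\frac{d\mu}{nC}.$$

In both cases of Theorem 1 we have $a_F<b_W$. Fix $x_0\in(a_F,b_W)$. Assumption 3 gives $G(x_0)>0$, so $C(x_0)>0$ and the event $\Omega_n=\{Y_{(n)}>x_0\}$ has probability tending to $1$. There is a finite constant $c$ such that
$$B(x):=A(x)+\frac{I(x>x_0)}{C(x)}\le\frac{c}{\bar W(x)},\qquad x<b_W, \tag{6}$$
where the second term of $B$ is read as $0$ for $x\le x_0$. Indeed, $A(x_0)\le\bar W(x_0)^{-2}\int dF/G<\infty$. For $x>x_0$,
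$$A(x)-A(x_0)\le\frac1{G(x_0)\bar L(x)}\int^x\frac{dF}{\bar F^2}\le\frac1{G(x_0)\bar W(x)},$$
and the last expression also bounds $1/C(x)$.

## Appendix B Lemmas used in the proof of the result in section 3

The first lemma is a special case of the isometry for counting process martingales (Aalen 1978; for truncation see Keiding and Gill 1990). We prove it directly.

**Lemma 2.** *Let $x<b_W$ and $H(y)=h(y,R(y))$, with $h$ Borel. If $\int^xE[H^2R]\,d\Lambda<\infty$, then $V=\int^xH\,d\mu$ satisfies*
$$EV=0,\qquad EV^2=\int^xE[H^2R]\,d\Lambda .$$

**Proof.** Since $\bar L\,dF=\bar W\,d\Lambda$, every bounded Borel $k$ satisfies
$$E\int^xk(T_i,z)\,dN_i(z)=\frac1\alpha\iint_{t\le z\le x}k(t,z)\bar L(z)\,dF(z)\,dG(t)=E\int^xk(T_i,z)I_i(z)\,d\Lambda(z).$$
By independence, $k$ may also depend on the other observations. The measure $\mu_i$ is carried by $[T_i,Y_i]$. Hence $E\int^x\Psi\,d\mu_i=0$ whenever $\Psi(z)$ agrees, for $z\in[T_i,Y_i]$ with $z\le x$, with a bounded function of $z$, $T_i$ and the other observations.

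Let $h$ be bounded. Then $H(z)$, $H^2(z)$ and $H(z)\int_{y<z}H\,d\mu$ have this property for every $i$. The reason is that, when $z\in[T_i,Y_i]$, we have $I_i(y)=I(T_i\le y)$ for $y\le z$ and $N_i(y)=0$ for $y<z$. The first choice gives $EV=0$.

There are almost surely no ties, so the atoms of $\mu$ have mass one. Splitting the square into two triangles and the diagonal gives
$$V^2=2\int^xH(z)\Big(\int_{y<z}H\,d\mu\Big)d\mu(z)+\int^xH^2\,dN .$$
By the other two choices, the terms on the right have means $0$ and $\int^xE[H^2R]\,d\Lambda$.

For general $h$, let $V_j$ correspond to $hI(|h|\le j)$. Monotone convergence gives $E\int^x|H|\,dN=E\int^x|H|R\,d\Lambda$, which is finite by the Cauchy–Schwarz inequality. So $V_j\to V$ almost surely. By the bounded case $(V_j)$ is Cauchy in $L^2$, and both identities pass to the limit. ∎

Take $n=1$ and $H=1/C$, restricted to an interval. This gives $E\zeta_i(x)^2=A(x)$ and $E(\zeta_i(y)-\zeta_i(x))^2=|A(y)-A(x)|$. Therefore
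$$E\zeta_i(x)=0,\qquad E\zeta_i(x)\zeta_i(y)=A(x\wedge y),\qquad nE\xi_n(x)^2=A(x). \tag{7}$$

**Lemma 3.** *For each $x<b_W$:*

*(i) $Z_n(x)-1=-\xi_n(x)+o_P(n^{-1/2})$;*

*(ii) $E\big[I_{\Omega_n}\min\{1,(Z_n(x)-1)^2\}\big]\le32B(x)/n$;*

*(iii) $P(Z_n(x)>e^{2t})\le2A(x)/(nt)$ for $t\ge1$.*

**Proof.** Write $m=nC(y)=ER(y)$. Wherever $C>0$,
$$E\frac1{R+1}=\int_0^1Es^R\,ds=\int_0^1(1-C+Cs)^n\,ds\le\frac1m. \tag{8}$$
Define
$$U=\int^x\frac{d\mu}{R+1},\qquad D=\int^x\frac{d\Lambda}{R+1},\qquad Q=\int^x\frac{2\,dN}{R(R+1)}+I(x_0<Y_{(n)}\le x).$$
Here $R\ge1$ at every jump of $N$. For $x>x_0$ we have $P(Y_{(n)}\le x)\le P(R(x)=0)\le E(R(x)+1)^{-1}$. Lemma 2 and (8) therefore give
$$EU^2\le\frac{A(x)}n,\qquad ED\le\frac{A(x)}n,\qquad EQ\le\frac{2B(x)}n. \tag{9}$$

For $r\ge1$ we have $(1-\frac1r)(1+\frac1{r+1})=1-\frac2{r(r+1)}$. With $1+s\le e^s$ this yields
$$0\le\Big(1-\frac2{r(r+1)}\Big)e^{-1/(r+1)}\le1-\frac1r\le e^{-1/(r+1)} .$$
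Multiply these inequalities over the uncensored $Y_i\le x$, with $r=R(Y_i)$. Use $\prod(1-s_j)\ge1-\sum s_j$ for $s_j\in[0,1]$, and $\int^xdN/(R+1)=\Lambda(x)+U-D$. The result is
$$(1-Q)e^{D-U}\le Z_n(x)\le e^{D-U}, \tag{10}$$
where the upper bound always holds and the lower bound holds on $\Omega_n$. This includes the case $x\ge Y_{(n)}$, since then $Z_n(x)=0$, and $Q\ge1$ on $\Omega_n$.

(i) By (9) and (10), $Z_n(x)-1=-U+O_P(1/n)$. By Lemma 2,
$$E(U-\xi_n(x))^2=\int^xE\Big[\Big(\frac1{R+1}-\frac1m\Big)^2R\Big]d\Lambda .$$
Dropping the cross term and using (8) bounds the integrand by $2/m$. Replacing the factor $R$ by $R+1$ instead bounds it by
$$E\frac1{R+1}-\frac2m+\frac{m+1}{m^2}\le\frac1{m^2}.$$
Since $A(x)<\infty$, dominated convergence gives
$$nE(U-\xi_n(x))^2\le\int^x\min\Big\{2,\frac1{nC}\Big\}\frac{d\Lambda}C\longrightarrow0 .$$

(ii) Put $s=|U|+D+Q$. On $\Omega_n$, if $s\le1$, then (10) gives $1-s\le Z_n(x)\le1+2s$. So throughout $\Omega_n$,
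$$\min\{1,(Z_n(x)-1)^2\}\le4\min\{1,s\}^2\le8(U^2+D+Q).$$
Now apply (9).

(iii) By (10), the event implies $D>t$ or $U^2>t$. Apply Markov's inequality and (9). ∎

The last lemma is needed only in case (b). Bounds of this kind are known under censoring (Gill 1983) and under truncation (Stute and Wang 2008).

**Lemma 4.** *If $b_W=b_F$, then $\sup_{x<b_F}Z_n(x)=O_P(1)$.*

**Proof.** For $k\ge1$ let $q_k=F^{-1}(1-2^{-k})$ and $p_k=n\bar W(q_k)$, so that $p_{k+1}\le p_k/2$. By monotonicity, $Z_n\le2$ to the left of $q_1$, and $Z_n\le2Z_n(q_k)$ on $[q_k,q_{k+1})$. Also $P(Z_n(q_k)>0)\le P(Y_{(n)}>q_k)\le p_k/\alpha$. With Lemma 3(iii) and (6), this gives, for $t\ge1$,
$$P\Big(\sup_{x<b_F}Z_n(x)>2e^{2t}\Big)\le\sum_k\min\Big\{\frac{2c}{tp_k},\frac{p_k}\alpha\Big\}\le\frac{4c+2/\alpha}{\sqrt t}.$$
For the last step, split the sum according to whether $p_k\ge t^{-1/2}$ and bound each part by a geometric series. ∎

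## Appendix C Proof of the result in section 3

**Proof of Theorem 1.**

*Step 1: an integral over loss levels.* For $0<u<1$,
$$\widehat F^{-1}(u)-F^{-1}(u)=\int_{\mathbb R}\big[I(\widehat F(x)<u)-I(F(x)<u)\big]dx .$$
The integrand has constant sign in $x$, $\widehat F^{-1}$ is bounded, and $\phi F^{-1}$ is integrable. So Fubini's theorem gives
$$\widehat M_{Prod}-M_\phi=\int_{\mathbb R}\big[g(F(x))-g(\widehat F(x))\big]dx. \tag{11}$$

Take $b$ as given in case (a), and $b=b_F$ in case (b). Take $a=a_F$ if $\int_{a_F}^{x_0}\sqrt A\,dx<\infty$. Otherwise $a_F=-\infty$ and $\phi$ vanishes on some $[0,\gamma]$ with $\gamma>0$, and we take a finite $a<b$ with $F(a)<\gamma$.

With probability tending to $1$, the integrand of (11) vanishes outside $(a,b)$. At the endpoints $a_F$ and $b_F$ this is because, by (1), $\widehat F=F$ outside $(a_F,b_F)$ almost surely on $\Omega_n$. At the other endpoints, Lemma 3(i) and (7) give $\widehat F(a)<\gamma$ and $\widehat F(b)>\beta$, respectively, with probability tending to $1$. The claim follows because $\widehat F$ is monotone and $g$ is constant on $[0,\gamma]$ and on $[\beta,1]$. Note also that $w=0$ on $(a_F,b_W)\setminus(a,b)$.

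*Step 2: an envelope.* Put $\phi^*(u)=\sup\phi$ in case (a). Put $\phi^*(u)=(1-g(u))/(1-u)$ in case (b), where $g$ is convex and nondecreasing. In both cases, for $0<u<1$ and $0\le v\le1$,
$$\phi(u)\le\phi^*(u),\qquad |g(u)-g(v)|\le\phi^*(u)|u-v|. \tag{12}$$
The function $w^*=\phi^*(F)\bar F$ is bounded and dominates $w$ on $(a,b)$. Moreover
$$\int_a^bw^*\sqrt B\,dx<\infty. \tag{13}$$
At the lower end this follows from the choice of $a$. At the upper end it follows from (6), together with (4) in case (b).

*Step 3: dominated convergence.* For $a<x<b$ let
$$\rho_n(x)=\sqrt n\,\big[g(F(x))-g(\widehat F(x))+w(x)\xi_n(x)\big].$$
We have $F-\widehat F=\bar F\,(Z_n-1)$. So Lemma 3(i), (7) and Assumption 4 show that $\rho_n(x)\to0$ in probability for almost every $x$.

For $K\ge1$ let $\Omega_{n,K}=\Omega_n\cap\{\sup_{x<b}Z_n(x)\le K\}$. On this event $|Z_n-1|\le K\min\{1,|Z_n-1|\}$ throughout $(a,b)$. Hence (12), Lemma 3(ii) and (7) give
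$$\big(E[I_{\Omega_{n,K}}\rho_n(x)^2]\big)^{1/2}\le(6K+1)\,w^*(x)\sqrt{B(x)} . \tag{14}$$
A sequence that is bounded in $L^2$ and tends to $0$ in probability tends to $0$ in $L^1$. Thus $E[I_{\Omega_{n,K}}|\rho_n(x)|]\to0$ for almost every $x$. By (13), (14) and dominated convergence,
$$E\Big[I_{\Omega_{n,K}}\int_a^b|\rho_n(x)|\,dx\Big]\longrightarrow0 .$$

Now $\liminf_nP(\Omega_{n,K})\to1$ as $K\to\infty$. In case (a) this is because $Z_n\le1/\bar F(b)$ on $(-\infty,b)$, and in case (b) it follows from Lemma 4. Therefore $\int_a^b\rho_n\,dx=o_P(1)$, and Step 1 gives
$$\sqrt n(\widehat M_{Prod}-M_\phi)=-\sqrt n\int_a^bw\,\xi_n\,dx+o_P(1)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i+o_P(1).$$

By (7) and (13), $\int_a^bw(x)\,(E\zeta_i(x)^2)^{1/2}dx<\infty$. Fubini's theorem and (7) then show that the i.i.d. variables $\eta_i$ have mean $0$ and the finite variance (5). The Lindeberg–Lévy central limit theorem completes the proof. ∎

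## References

Aalen, O.: Nonparametric inference for a family of counting processes. The Annals of Statistics **6**, 701–726 (1978)

Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. Journal of Banking & Finance **26**, 1505–1518 (2002)

Akritas, M.G.: The central limit theorem under censoring. Bernoulli **6**, 1109–1120 (2000)

Biswas, S., Sen, R.: Estimation of spectral risk measure for left truncated and right censored data. arXiv:2402.14322 (2024)

Boos, D.D.: A differential for $L$-statistics. The Annals of Statistics **7**, 955–959 (1979)

Breslow, N., Crowley, J.: A large sample study of the life table and product limit estimates under random censorship. The Annals of Statistics **2**, 437–453 (1974)

Chao, M.T., Strawderman, W.E.: Negative moments of positive random variables. Journal of the American Statistical Association **67**, 429–431 (1972)

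Cremers, H., Kadelka, D.: On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. Stochastic Processes and their Applications **21**, 305–317 (1986)

Gill, R.D.: Large sample behaviour of the product-limit estimator on the whole line. The Annals of Statistics **11**, 49–58 (1983)

Gürler, Ü., Stute, W., Wang, J.-L.: Weak and strong quantile representations for randomly truncated data with applications. Statistics & Probability Letters **17**, 139–148 (1993)

Kaji, T.: Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572 (2019)

Keiding, N., Gill, R.D.: Random truncation models and Markov processes. The Annals of Statistics **18**, 582–602 (1990)

Mansurov, D.R., Bozorov, S.B., Oltiyev, A.B.: Closed-form estimation of the exponential scale under two-sided informative random censorship. arXiv:2609.12601 (2026)

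Stigler, S.M.: Linear functions of order statistics with smooth weight functions. The Annals of Statistics **2**, 676–693 (1974)

Stute, W.: The central limit theorem under random censorship. The Annals of Statistics **23**, 422–439 (1995)

Stute, W., Wang, J.-L.: The central limit theorem under random truncation. Bernoulli **14**, 604–622 (2008)

Tsai, W.-Y., Jewell, N.P., Wang, M.-C.: A note on the product-limit estimator under right censoring and left truncation. Biometrika **74**, 883–886 (1987)

Woodroofe, M.: Estimating a distribution function with truncated data. The Annals of Statistics **13**, 163–177 (1985)

Zhou, Y.: A note on the TJW product-limit estimator for truncated and censored data. Statistics & Probability Letters **26**, 381–387 (1996)
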